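# A SHARP RESOLUTION LIMIT FOR SPIKE MUSIC AND EQUIVARIANT PSEUDO-SPECTRA ON LARGE UNIFORM LINEAR ARRAYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how closely sources can be spaced before subspace DoA estimation breaks down. The array is uniform and linear, the noise is white Gaussian, and the number of sensors $M$ is proportional to the number of snapshots $N$. A fixed number $K\ge2$ of deterministic sources, with a nonsingular limiting correlation matrix, form a cluster of angular spacing $\Delta=o(1/N)$. Suppose that the smallest signal eigenvalue has a finite limit above the separation threshold. We prove that spike MUSIC resolves the cluster with probability tending to one if and only if $\Delta\gg N^{-5/4}$. Its errors are then asymptotically Gaussian, of order $N^{-5/2}/\Delta$. Our main result is that no unitarily equivariant estimate of the signal projector, in particular no weighting of the sample eigenvectors, gives peaks that improve on either order. An estimator using $K+1$ beams pointed near the cluster has errors of order $N^{-3/2}$ whenever $\Delta\gg N^{-3/2}$.

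*Index Terms*— DoA, MUSIC, Resolution, Lower bounds, Spiked model

## 1. INTRODUCTION

The main attraction of MUSIC is its ability to separate sources that are closer than a beamwidth. For a fixed array, its resolution threshold was evaluated by perturbation expansions in [1], and it was found in [2] that beamspace processing lowers this threshold. The Cramér–Rao bound for clusters is studied in [3], and non-asymptotic stability bounds are given in [4].

When $M$ and $N$ are comparable, the traditional estimate of the localization function is inconsistent. G-MUSIC [5] corrects it by weighting the sample eigenvectors. For a fixed number of sources, Vallet, Hachem, Loubaton, Mestre and Najim [6], [7] obtained simple weights from the spiked model theory [8]. They showed that the resulting "spike MUSIC" estimates fixed angles with errors of order $N^{-3/2}$. It was later proved in [9] that this estimator, unlike MUSIC, still separates two sources whose spacing is a fixed fraction of a beamwidth. Gaussian approximations of the probability of resolution are derived in [10]. Both [9] and [10] assume bounded signal eigenvalues. They do not determine how small the spacing can be, or whether other weights would do better.

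This paper settles both questions, up to constants, for clusters whose width is a vanishing fraction of a beamwidth. We obtain the limiting shape of the spike MUSIC spectrum, and prove a matching lower bound for all equivariant estimates of the signal projector. The lower bound holds for each scenario separately, even if the estimator is tuned with the true waveforms and spacings. Its proof combines the random-direction mixtures of detection theory [11] with an anti-concentration argument.

Section 2 states the problem, and section 3 collects the tools. Section 4 contains the limit theorem, the lower bounds, and an estimator which escapes them. Section 5 translates the results into angles.

## 2. MODEL AND PROBLEM STATEMENT

As in [6], we observe
$$\Sigma=B+W,\qquad B=N^{-1/2}AS=U\Lambda^{1/2}V^H .$$
The $K\times N$ matrix $S$ is deterministic, and $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_K)$. The entries of $W$ are i.i.d. $\mathcal{CN}(0,1/N)$, so the noise power is normalized to one. All limits are taken with $c_N=M/N\to c\in\,]0,1[$. We denote by $\mathcal U$ the signal subspace, and set $\Pi=UU^H$, $\Pi^\perp=I-\Pi$.

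The steering vectors of [6] have entries $M^{-1/2}e^{-iDm\sin\theta}$. Fix $\theta_0$ with $D\cos\theta_0\neq0$ and put $x=MD(\sin\theta-\sin\theta_0)$. After a fixed unitary change of basis, and up to phases absorbed in $S$, they become
$$a(x)=M^{-1/2}\big[e^{-ix(m-(M-1)/2)/M}\big]_{m=0}^{M-1},$$
and $A=[a(x_1),\dots,a(x_K)]$. We assume throughout that
$$x_k=\alpha t_k,\qquad \alpha=\alpha_N\to0,\qquad \frac{SS^H}{Np}\to R\succ0, \tag{1}$$
where $K\ge2$ and $t_1<\dots<t_K$ are fixed, $\alpha>0$, and $p=p_N$ is the power level. The angular spacing is thus of order $\Delta=\alpha/N$. Our results are expressed through
$$\rho=Np\,\alpha^{2K},\qquad \varepsilon=\sqrt M/\rho .$$
The *separation condition*, assumed only where stated, is
$$\lambda_K\to\lambda_*\in\,]\sqrt c,+\infty]. \tag{2}$$
Under (1), it forces $\lambda_1,\dots,\lambda_{K-1}$ to diverge (lemma 1).

Let $\sqrt{\hat\lambda_k},\hat u_k,\hat v_k$ be the singular values and vectors of $\Sigma$, in decreasing order. Spike MUSIC looks for the peaks of $a^HP_{\rm spike}\,a$, where
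$$P_{\rm spike}=\sum_{k=1}^K\frac{\hat u_k\hat u_k^H}{h(\hat\lambda_k)},\qquad h(\psi(\lambda))=\frac{\lambda^2-c}{\lambda(\lambda+c)},\qquad \psi(\lambda)=\frac{(\lambda+1)(\lambda+c)}{\lambda}$$
for $\lambda>\sqrt c$. The weights are computed with $c_N$ in place of $c$, and $P_{\rm spike}=0$ if they are undefined.

A Hermitian matrix $P=P_N(\Sigma)$ is called *equivariant* if $P(T\Sigma)=TP(\Sigma)T^H$ for every unitary $T$ and almost every $\Sigma$. The map $P_N$ may depend on $S$, $\alpha$ and the $t_k$. Every matrix $\sum_{i=1}^Mw_i\hat u_i\hat u_i^H$ whose real weights are functions of $\Sigma^H\Sigma$ is equivariant. This covers MUSIC, G-MUSIC, spike MUSIC, and the Bartlett and Capon methods.

We say that $P$ *$\delta$-resolves* the cluster if
$$f_P(t)=a(\alpha t)^HP\,a(\alpha t)$$
has $K$ distinct strict local maxima $\hat t_k$ with $|\hat t_k-t_k|\le\delta$. The problem is to find the smallest achievable $\delta$.

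Below, $\mathcal I$ is any fixed compact interval containing the $t_k$ in its interior, $\Rightarrow$ denotes convergence in law, and $X\lesssim Y$ means that $X/Y$ is bounded by a constant.

## 3. CLUSTERED SOURCES AND LARGE RANDOM MATRICES

We start with deterministic expansions of a classical kind (see [3]). Let $q(t)=\prod_k(t-t_k)$, let $\ell(t)\in\mathbb R^K$ be the vector of Lagrange polynomials at the $t_k$, and let $\omega=[1/q'(t_k)]_k$.

Put $d_j=a^{(j)}(0)/j!$. The Gram matrix of $d_0,\dots,d_K$ converges to that of the functions $(-iy)^j/j!$ in $L^2(-\frac12,\frac12)$. By the formula for the norms of Legendre polynomials, the squared distance from $d_j$ to the span of its predecessors tends to
$$\gamma_j=\frac{(j!)^2}{(2j)!\,(2j+1)!}.$$

**Lemma 1.** *We have*
$$a(\alpha t)=A\ell(t)+\alpha^Kq(t)\,r(t),\qquad A=F\,\mathrm{diag}(1,\alpha,\dots,\alpha^{K-1})\,L. \tag{3}$$
*Here $r(t)-d_K$ and each of its derivatives are $O(\alpha)$ on compact subsets of $\mathbb C$, $F=[d_0,\dots,d_{K-1}]+O(\alpha)$, and $L$ is fixed and invertible. The eigenvalue $\lambda_k$ is of exact order $p\alpha^{2k-2}$, and*
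$$\lambda_K\sim\gamma_{K-1}\,p\,\alpha^{2K-2}/(\omega^TR^{-1}\omega).$$
*The matrix $C=\sqrt p\,\Lambda^{-1/2}U^HA$ is bounded. Each of its limit points $C_*$ satisfies $C_*RC_*^H=I$ and has last row proportional to $\omega^TR^{-1}$.*

*Proof.* The identities (3) are the Lagrange and Newton interpolation formulas. The vector $r(t)$ is the divided difference $a[x_1,\dots,x_K,\alpha t]$, the columns of $F$ are the $a[x_1,\dots,x_j]$, and $L_{jk}=\prod_{i<j}(t_k-t_i)$. The error bounds hold because $a$ is entire and bounded on compact sets, uniformly in $M$. The orders of the $\lambda_k$ follow, since $F$ and $LS/\sqrt{Np}$ have singular values bounded above and below.

The last column of $L^{-1}$ is $\omega$, so $\alpha^{2K-2}(A^HA)^{-1}\to\omega\omega^T/\gamma_{K-1}$. With $R_N=SS^H/(Np)$, the matrix $CR_N^{1/2}$ is unitary, and
$$(CR_N^{1/2})^H\Lambda^{-1}(CR_N^{1/2})=p^{-1}R_N^{-1/2}(A^HA)^{-1}R_N^{-1/2}.$$
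The top eigenvalue and eigenvector of this matrix give the remaining claims. □

We next consider the noise. Set $Z=\Pi^\perp W$ and $H=Z^HZ$. It is well known that $\|H\|\to(1+\sqrt c)^2$ and that the spectral distribution of $H$ tends to $c\mu+(1-c)\delta_0$, where $\mu$ is the Marcenko–Pastur law. We write $\langle g\rangle$ for the integral of $g(y)$ against this limit, and $\langle g\rangle_N$ when $c$ is replaced by $c_N$.

For $\lambda>\sqrt c$, let $\chi_\lambda(y)=(\lambda+1)/(\psi(\lambda)-y)$, and let $\chi_\infty=1$. The expression of the Stieltjes transform gives $\langle\chi_\lambda\rangle=1$. By partial fractions,
$$\langle\chi_\lambda\chi_{\lambda'}\rangle=\frac{\lambda\lambda'}{\lambda\lambda'-c},\qquad \frac{\langle y\chi_\lambda^2\rangle}{\langle\chi_\lambda^2\rangle}=\psi(\lambda)\big(1-h(\psi(\lambda))\big). \tag{4}$$

**Lemma 2.** *Let $\tilde V$ be an $N\times K$ isometry independent of $H$. Consider functions $g$ that are bounded and analytic on a fixed disc $|y|<r_0$, with $r_0>(1+\sqrt c)^2$, and real on the real axis. Put*
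$$X_N(g)=\sqrt N\big(\tilde V^Hg(H)\tilde V-\langle g\rangle_NI\big).$$
*Then $\sup_{\|g\|_\infty\le1}\|X_N(g)\|=O_P(1)$. For fixed functions $g_{jl}$, the entries $X_N(g_{jl})_{jl}$, $j\le l$, converge jointly to independent centered Gaussian variables, circular if $j<l$, with variances $\langle g_{jl}^2\rangle-\langle g_{jl}\rangle^2$.*

*Proof.* The centered trace of the resolvent of a Wishart matrix is tight on a contour around the limiting spectrum [12, Lemma 1.1]. By Cauchy's formula, $\mathrm{tr}\,g(H)-N\langle g\rangle_N=O_P(1)$ uniformly over $\|g\|_\infty\le1$. We may therefore center by $\bar g=N^{-1}\mathrm{tr}\,g(H)$.

By unitary invariance, we may take $H=\mathrm{diag}(y_i)$ and $\tilde V=G(G^HG)^{-1/2}$, where $G$ is an independent standard complex Gaussian matrix with rows $G_i$. Since $G^HG/N\to I$, it remains to study $N^{-1/2}\sum_i(g(y_i)-\bar g)G_i^HG_i$. Conditionally on the $y_i$, Lindeberg's theorem gives the limit. Expanding $g$ in powers of $y$ and bounding each term in conditional mean square gives the uniform bound. □

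Let $\hat U,\hat V,\hat\Lambda$ collect the first $K$ of the $\hat u_k,\hat v_k,\hat\lambda_k$. Define
$$\bar V=V+W^HU\Lambda^{-1/2},\qquad \Omega=\bar V^H\hat V,$$
$$\Psi=\mathrm{diag}\big(\hat\lambda_kh(\hat\lambda_k)\big),\qquad E=\hat V^HH\hat V-(\hat\Lambda-\Psi).$$
Let $\Xi$ be a $K\times K$ Hermitian matrix with independent centered Gaussian entries on and above the diagonal, circular above it. Their variance is $1$ for $j,l<K$, $v_1$ for $j<l=K$, and $v_2$ for $j=l=K$, where
$$v_1=\frac{\lambda_*(\lambda_*+1)}{\lambda_*^2-c},\qquad v_2=v_1^2\,\frac{\lambda_*^2+c}{\lambda_*^2-c}.$$
For $\lambda_*=\infty$, $v_1=v_2=1$. These values agree with the formal limit of the bounded-spike CLT [9, Th. 3]. The exact identity below allows us to handle spikes that diverge at different rates.

**Proposition 1.** *Assume (2). Then $\Omega,\Omega^{-1},\Psi^{-1}$ are $O_P(1)$, and $NM^{-1/2}\,\Omega^{-H}E\,\Omega^{-1}\Rightarrow\Xi$. With probability tending to one, every unit vector $b$ satisfies*
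$$1-b^HP_{\rm spike}b=\|\Pi^\perp b\|^2+z^HEz-2\,\mathrm{Re}\,z^Hn-\|\Psi^{-1/2}(n-Ez)\|^2, \tag{5}$$
*where $z=\Omega^{-1}\Lambda^{-1/2}U^Hb$ and $n=\hat V^HZ^Hb$. For every deterministic vector $b$,*
$$\mathbb E\big[\|\hat V^HZ^Hb\|^2/\|Z\|^2\big]\le K\|\Pi^\perp b\|^2/(M-K). \tag{6}$$

*Proof.* We have $\Sigma=U\Lambda^{1/2}\bar V^H+Z$, with $\bar V$ independent of $Z$. Hence
$$\Sigma^H\Sigma=H+\bar V\Lambda\bar V^H,\qquad \hat U\hat\Lambda^{1/2}=U\Lambda^{1/2}\Omega+Z\hat V. \tag{7}$$
Since $\hat U^H\hat U=I$, we get $\Omega^H\Lambda\Omega=\Psi-E$. When $\Omega$ is invertible, it follows that $\|U^Hb\|^2=z^H(\Psi-E)z$ and $\hat\Lambda^{1/2}\hat U^Hb=\Psi z+(n-Ez)$. Expanding $b^HP_{\rm spike}b=\|\Psi^{-1/2}\hat\Lambda^{1/2}\hat U^Hb\|^2$ gives (5).

The matrix $\hat V$ is a function of $(\bar V,H)$. Given these, the law of $Z$ is invariant under the unitary maps of $\mathcal U^\perp$. This gives (6).

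Let $\lambda_l^*=\lim\lambda_l$, which is infinite for $l<K$, and write $\chi_l=\chi_{\lambda_l^*}$. We have $\bar V^H\bar V\to\mathrm{diag}(1+1/\lambda_l^*)$ in probability. We apply lemma 2 with $\tilde V=\bar V(\bar V^H\bar V)^{-1/2}$ and $r_0<\psi(\lambda_*)$.

For $u>\|H\|$, the number of eigenvalues of $\Sigma^H\Sigma$ above $u$ equals the number of positive eigenvalues of $\bar V^H(u-H)^{-1}\bar V-\Lambda^{-1}$. This matrix has a diagonal limit, whose $l$-th entry has the sign of $\psi(\lambda_l^*)-u$. Thus $\hat\lambda_l\to\psi(\lambda_l^*)$ in probability, and $\Psi^{-1}=O_P(1)$. Weyl's inequality also gives $\hat\lambda_l/\lambda_l\to1$ for $l<K$.

Let $\hat\chi_l(y)$ be the multiple of $(\hat\lambda_l-y)^{-1}$ with $\langle\hat\chi_l\rangle_N=1$. It converges to $\chi_l$ uniformly on the disc. The eigenvector equation reads $\hat v_l=\hat\chi_l(H)\tilde Vw_l$, where
$$w_l=\big\langle(1-y/\hat\lambda_l)^{-1}\big\rangle_N\,(\bar V^H\bar V)^{1/2}\,\hat\lambda_l^{-1/2}\Lambda^{1/2}U^H\hat u_l .$$
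The $w_l$ are $O_P(1)$ because $\|\hat v_l\|=1$. Their entries of index $j>l$ tend to zero because $\lambda_j/\hat\lambda_l\to0$. Orthonormality of the $\hat v_l$ gives $w_j^Hw_l\,\langle\chi_j\chi_l\rangle\to\delta_{jl}$. With a suitable choice of the phases of the $\hat v_l$, we conclude that
$$[w_1,\dots,w_K]\to\mathrm{diag}\big(\langle\chi_l^2\rangle^{-1/2}\big),\qquad \Omega\to\mathrm{diag}\big((1+1/\lambda_l^*)^{1/2}\langle\chi_l^2\rangle^{-1/2}\big).$$

Put $\hat g_{jl}=(y-\beta_{jl})\hat\chi_j\hat\chi_l$, with $\beta_{jl}$ chosen so that $\langle\hat g_{jl}\rangle_N=0$. Then $E_{jl}=\hat v_j^H(H-\beta_{jl})\hat v_l$. This follows from orthogonality if $j\neq l$, and from (4) if $j=l$. Therefore
$$\sqrt N\,E_{jl}=w_j^HX_N(\hat g_{jl})\,w_l .$$
By lemma 2, we may replace $\hat g_{jl}$ by its limit $g_{jl}$. The entries of $NM^{-1/2}\Omega^{-H}E\Omega^{-1}$ are thus asymptotically independent and Gaussian, with variances $\langle g_{jl}^2\rangle/[c(1+1/\lambda_j^*)(1+1/\lambda_l^*)]$.

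If both spikes diverge, $g_{jl}=y-c$ and $\langle g_{jl}^2\rangle=c$. If $\lambda=\lambda_*$ is finite, then $g_{jK}=(\lambda+1)(\chi_\lambda-1)$ for $j<K$, and $g_{KK}=-(\lambda+1)^2\partial_\lambda\chi_\lambda$. The first formula of (4) and its mixed derivative give $v_1$ and $v_2$. □

The lower bounds use two further tools. The first is a standard second moment computation [11].

**Lemma 3.** *Let $\mathcal V$ be a $K$-dimensional subspace. Let $O$ be the identity on $\mathcal V$ and Haar unitary on $\mathcal V^\perp$, independent of $W$. Let $B_0,B_1$ have columns in $\mathcal V$, and $B_2$ in $\mathcal V^\perp$. The squared total variation distance between the laws of $B_0+B_1+OB_2+W$ and $B_0+W$ is at most*
$$\exp\Big(2N\|B_1\|_F^2+\frac{N^2\|B_2\|_F^4}{M-K}\Big)-1 .$$

*Proof.* The second moment of the likelihood ratio is $e^{2N\|B_1\|_F^2}\,\mathbb E\exp(2N\,\mathrm{Re}\,\mathrm{tr}\,B_2^HOB_2)$. By the SVD of $B_2$ and convexity, the expectation is at most $\mathbb E\exp(2N\|B_2\|_F^2X)$, where $X$ is a coordinate of a uniform point on the unit sphere of $\mathbb R^{2(M-K)}$. Finally, $\mathbb Ee^{uX}\le e^{u^2/(4(M-K))}$. □

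The second is the Carbery–Wright inequality [13]. If $\pi$ is a nonzero real polynomial of degree at most $d$ in a random vector with a log-concave density, then
$$\mathbb P\big(|\pi|\le u\,(\mathbb E\pi^2)^{1/2}\big)\lesssim u^{1/d}, \tag{8}$$
with a constant depending only on $d$.

## 4. MAIN RESULTS

We first describe the spike MUSIC spectrum inside the cluster. With $C_*$ as in lemma 1, let
$$\xi(t)=\ell(t)^TC_*^H\,\Xi\,C_*\ell(t).$$
The law of $\xi$ does not depend on the choice of $C_*$, because that of $\Xi$ is invariant under conjugation by $U(K-1)\times U(1)$. The products $\ell_j\ell_k$ span the real polynomials of degree at most $2K-2$, so $\xi$ is a nondegenerate Gaussian element of that space.

**Theorem 1.** *Assume (2) and $\rho=o(M)$; the latter is automatic if $\lambda_*<\infty$. Then*
$$\alpha^{-2K}\big(1-f_{P_{\rm spike}}(t)\big)=\gamma^{(N)}(t)\,q(t)^2+\varepsilon\,\xi_N(t), \tag{9}$$
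*where $\gamma^{(N)}$ is deterministic, and $\gamma^{(N)}\to\gamma_K$ and $\xi_N\Rightarrow\xi$ in $C^m(\mathcal I)$ for every $m$. Consequently:*

*(i) If $\varepsilon\to0$, then with probability tending to one the spectrum has exactly $K$ local maxima in the interior of $\mathcal I$, all strict, and*
$$\Big[\frac{\hat t_k-t_k}{\varepsilon}\Big]_{k=1}^K\Rightarrow\Big[-\frac{\xi'(t_k)}{2\gamma_Kq'(t_k)^2}\Big]_{k=1}^K .$$

*(ii) If $\varepsilon\to\varepsilon_*\in\,]0,\infty[$ and $\delta>0$ is fixed, the probability of $\delta$-resolution tends to a limit in $]0,1[$. This limit is the probability that $\gamma_Kq^2+\varepsilon_*\xi$ has $K$ distinct local minima within $\delta$ of $t_1,\dots,t_K$ respectively.*

*Proof.* Take $b=a(\alpha t)$ in (5). All the following estimates are in $C^m(\mathcal I)$. By lemma 1, $\|\Pi^\perp b\|^2=\alpha^{2K}q^2\gamma^{(N)}$ with $\gamma^{(N)}=\|\Pi^\perp r\|^2\to\gamma_K$, and
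$$\sqrt p\,\Omega z=C\ell(t)+O(\alpha).$$
Proposition 1 then gives $z^HEz/(\varepsilon\alpha^{2K})\Rightarrow\xi$.

Applying (6) to the derivatives of $b$ up to order $m+1$ and integrating over $\mathcal I$, we get $n=O_P(\alpha^KM^{-1/2})$. Also $E=O_P(N^{-1/2})$. After division by $\alpha^{2K}$, the last two terms of (5) are therefore $O_P(\rho^{-1/2}+M^{-1}+\rho^{-1})$. This is $o_P(\varepsilon)$ because $\rho=o(M)$, and (9) follows.

The polynomial $q^2$ has $2K-1$ nondegenerate critical points, and its local minima are the $t_k$. Convergence in $C^2$ gives the count in (i). The first term of (9) has derivative exactly zero at $t_k$, so a Taylor expansion of the equation $f_{P_{\rm spike}}'(\hat t_k)=0$ gives the limit law.

For (ii), the critical points of $\gamma_Kq^2+\varepsilon_*\xi$ are almost surely nondegenerate and different from the $t_k\pm\delta$. Hence the probabilities converge. The event holds when $\xi$ is near $0$, and fails when $\xi$ is near a large positive multiple of $t^2$. Both have positive probability. □

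**Remark 1.** Under the assumptions of theorem 1, traditional MUSIC fails. Identity (5) also holds with $h\equiv1$, and $E-E\Psi^{-1}E$ then has a positive definite limit. So $p(1-f_P)$ is $C^m$-close to a positive definite form in $\ell(t)$, which has degree exactly $2K-2$. By Rolle's theorem, with probability tending to one, $f_P'$ has at most $2K-3$ zeros in $\mathcal I$. This excludes $K$ maxima.

We now show that the order $\varepsilon$ cannot be improved.

**Theorem 2 (lower bound).** *Assume $\liminf\lambda_K>0$. If $\delta=\delta_N$ is bounded and $\delta/\varepsilon\to0$, then*
$$\sup_{P\ \rm equivariant}\mathbb P\big(P\ \delta\text{-resolves the cluster}\big)\to0 .$$
*In particular, if $\rho=o(\sqrt M)$, the probability that $f_P$ has $K$ strict local maxima in $\mathcal I$ tends to zero, uniformly over equivariant $P$.*

*Proof.* We construct a random rotation which barely changes the law of the data, but displaces the peaks of every fixed matrix. Enlarge $\mathcal I$ so that it contains the $t_k\pm\delta$, and set
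$$\nu=(Np)^{-1/2},\qquad \varphi=M^{1/4}\nu .$$
Since $p\alpha^{2K-2}$ is bounded below,
$$\varphi^2=\varepsilon\alpha^{2K},\qquad \varphi^2/\nu\lesssim\alpha^{K-1},\qquad \varphi/\alpha\to0. \tag{10}$$

*Step 1: the rotation.* Let $y_0,\dots,y_{K-1}$ be the Gram–Schmidt basis of $\mathcal U$ obtained from the columns of $F$. Let $g$ be uniform on the unit sphere of $\mathcal U^\perp$, and put $J=[y_0,\dots,y_{K-1},g]$. Denote by $e_0,\dots,e_K$ the canonical basis of $\mathbb C^{K+1}$, and let $G_j=e_Ke_j^T-e_je_K^T$.

Fix $\kappa\in\,]0,1]$. Let $s=(s_0,s_1,X)$ be uniform on the Euclidean ball of radius $\kappa$, where $s_0,s_1$ are real and $X$ is skew-Hermitian of size $K+1$. Define
$$Y=\nu X+\varphi s_0G_0+\frac\varphi\alpha s_1G_1,\qquad T_0=(I-Y/2)^{-1}(I+Y/2),$$
$$T_1=I+J(T_0-I)J^H,\qquad T=T_1O .$$
Here $O$ is the identity on $\mathcal U$ and Haar unitary on $\mathcal U^\perp$, and $s,g,O,W$ are independent. The matrices $T_0,T_1,T$ are unitary.

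*Step 2: the rotation is almost undetectable.* We have $\|B\|\lesssim\sqrt p$ and $g^HB=0$. Since $y_1\perp a(x_1)$, we also have $\|y_1^HB\|\lesssim\alpha\sqrt p$. Now $G_jJ^HB=e_Ky_j^HB$. Hence $\|YJ^HB\|\lesssim\kappa\varphi\sqrt p$, and the first $K$ rows of $YJ^HB$ have norm $\lesssim\kappa\nu\sqrt p$. We use
$$T_0^H-I=-Y+\tfrac12Y(I+Y/2)^{-1}Y,\qquad \|Y\|\lesssim\kappa\varphi/\alpha .$$
This gives $T^HB=B+B_1+O^HB_2$, where $B_1$ has columns in $\mathcal U$, $B_2$ has columns in $\mathcal U^\perp$, and both depend only on $(s,g)$. By (10),
$$\sqrt N\|B_1\|_F\lesssim\kappa\Big(1+\frac{\varphi^2}{\alpha\nu}\Big)\lesssim\kappa,\qquad N\|B_2\|_F^2\lesssim\kappa^2\sqrt M .$$
By lemma 3, the laws of $T^H\Sigma$ and $\Sigma$ are at total variation distance $O(\kappa)$. By equivariance, so are those of $T^HP(\Sigma)T$ and $P(\Sigma)$.

We may now condition on $\Sigma$, and let $\kappa\to0$ at the end. It suffices to prove that, for fixed $\kappa$,
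$$\mathbb P\big(T^HPT\ \delta\text{-resolves the cluster}\big)\to0 \tag{11}$$
uniformly over *deterministic* Hermitian matrices $P$.

A scalar matrix never resolves, and the event is unchanged by adding a scalar matrix to $P$ or by positive scaling. We may thus assume that $Q=Q(g)=J^HPJ$ satisfies
$$Q_{00}=0,\qquad \mathbb E\|Q\|_F^2=1 .$$
Write $f=f_{T^HPT}$. All the bounds below are uniform in $P$.

*Step 3: resolution forces small slopes.* If $T^HPT$ $\delta$-resolves the cluster, then $f'$ has $2K-1$ distinct zeros in $\mathcal I$, including the $\hat t_k$. The remainder formula for interpolation at these zeros gives
$$\max_k|f'(t_k)|\lesssim\delta\,\sup_{\mathcal I}|f^{(2K)}|. \tag{12}$$

The law of $T$ is invariant under left multiplication by any unitary matrix that fixes $\mathcal U$ pointwise. For a deterministic $b$, the vector $Tb$ therefore lies in the span of $\mathcal U$ and a uniformly distributed unit vector $g_b\in\mathcal U^\perp$. It follows that
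$$\mathbb E|b^HT^HPTb|\le\|b\|^2\,\mathbb E\|Q(g_b)\|_F\le\|b\|^2 .$$
All derivatives of $a$ have norm at most one on $\mathbb R$. By polarization and Leibniz's rule, $\mathbb E|f^{(j)}(t)|\lesssim\alpha^j$. Taking $j=2K$ and $j=2K+1$, we obtain $\mathbb E\sup_{\mathcal I}|f^{(2K)}|\lesssim\alpha^{2K}$.

The right side of (12) is thus $O_P(\delta\alpha^{2K})=o_P(\varphi^2)$. So (11) will follow from
$$\lim_{u\to0}\ \limsup_{N}\ \sup_P\ \mathbb P\big(\max_k|f'(t_k)|\le u\varphi^2\big)=0. \tag{13}$$

*Step 4: some rotation produces a large slope.* The vector $\bar a(x)=J^H\Pi a(x)$ is deterministic, with last coordinate zero. Put $\Theta(x)=\frac{d}{dx}[\bar a(x)\bar a(x)^H]$ and
$$\zeta_k(s)=\alpha\,\mathrm{tr}\big(Q\,T_0\Theta(x_k)T_0^H\big).$$
We claim that there is $c_\kappa>0$ such that, for large $N$ and every Hermitian $Q$ with $Q_{00}=0$,
$$\max_k\sup_{\|s\|\le\kappa}|\zeta_k(s)|\ge c_\kappa\,\varphi^2\|Q\|_F. \tag{14}$$

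Suppose not. Along a subsequence, there are then matrices $Q_N\to Q_*$ of unit norm for which the left side is $o(\varphi^2)$. The polynomial $\pi(s)=|\det(I-Y/2)|^2$ tends to $1$ coefficientwise, and $\pi\zeta_k$ is a polynomial of degree at most $2K+2$. By equivalence of norms on such polynomials, the Taylor coefficients of $\zeta_k$ at $0$ of order at most two are $o(\varphi^2)$. They are read from the expansion
$$T_0\Theta T_0^H=\Theta+[Y,\Theta]+\tfrac12[Y,[Y,\Theta]]+\cdots$$

For $m\le K-1$, the vector $\bar a^{(m)}(0)$ has a limit $b_m\in\mathrm{span}(e_0,\dots,e_m)$ whose $e_m$ coordinate is nonzero. We have $b_0=e_0$, and $b_1=\sqrt{\gamma_1}\,e_1$ because $a'(0)\perp a(0)$. Let $\Theta_m=\sum_i\binom mi b_ib_{m-i}^H$, the limit of $\Theta^{(m-1)}(0)$. We obtain three conditions.

* The constant term gives $\mathrm{tr}\,Q_*\Theta_1=0$.
* The terms linear in $X$ give $\|[Q_N,\Theta(x_k)]\|=o(\varphi^2/(\alpha\nu))=o(\alpha^{K-2})$ for every $k$. Taking divided differences of order at most $K-2$, we get $[Q_*,\Theta_m]=0$ for $1\le m\le K-1$.
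* The coefficient of $s_0s_1$ gives
$$\mathrm{tr}\,Q_*\big([G_0,[G_1,\Theta_1]]+[G_1,[G_0,\Theta_1]]\big)=0. \tag{15}$$

The vectors $e_0\pm e_1$ belong to simple eigenvalues of $\Theta_1=\sqrt{\gamma_1}(e_0e_1^T+e_1e_0^T)$, so they are eigenvectors of $Q_*$. Their two eigenvalues are equal since $\mathrm{tr}\,Q_*\Theta_1=0$, and opposite since $(Q_*)_{00}=0$. Hence $Q_*e_0=0$, and so $Q_*\Theta_me_0=0$ for $1\le m\le K-1$.

Since $\Theta_me_0$ equals $b_m$ plus a combination of $b_0,\dots,b_{m-1}$, induction gives $Q_*b_m=0$ for all $m\le K-1$. Thus $Q_*=\pm e_Ke_K^T$. The left side of (15) is then $\pm4\sqrt{\gamma_1}$, a contradiction. This proves (14).

*Step 5: most rotations produce a large slope.* We use the randomness of $g$, $s$ and $O$ in turn.

Write $g=\tilde g/\|\tilde g\|$ with $\tilde g\sim\mathcal{CN}(0,\Pi^\perp/(M-K))$. The quantity $\|Q(\tilde g)\|_F^2$ is a polynomial of degree at most four with mean at least one, and $\|\tilde g\|\to1$ in probability. By (8),
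$$\mathbb P(\|Q(g)\|_F\le u)\lesssim u^{1/2}+o(1).$$

Next, condition on $g$ and apply (8) to $\pi\zeta_k$, for an index $k$ attaining the maximum in (14). The supremum and root mean square of this polynomial on the ball are comparable. So, with a constant depending on $\kappa$,
$$\mathbb P\big(\max_k|\zeta_k(s)|\le u\varphi^2\|Q\|_F\ \big|\ g\big)\lesssim u^{1/(2K+2)}.$$

Finally, splitting $a'(x_k)$ along $\mathcal U$ and $\mathcal U^\perp$ gives
$$f'(t_k)=\zeta_k(s)+\mathrm{Re}\,\tilde\zeta_k,\qquad \tilde\zeta_k=2\alpha\,a(x_k)^HT_1^HPT_1\,O\,\Pi^\perp a'(x_k).$$
Condition on $(s,g)$, and choose $k$ maximizing $|\zeta_k(s)|$. The variable $\tilde\zeta_k$ is circularly symmetric. For $u\le1/2$, the inequality $|f'(t_k)|\le u|\zeta_k|$ requires $|\tilde\zeta_k|\ge|\zeta_k|/2$. It then confines the cosine of the uniform phase of $\tilde\zeta_k$ to an interval of length at most $4u$, which has probability $\lesssim\sqrt u$.

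Outside these three events, $\max_k|f'(t_k)|>u^3\varphi^2$. This proves (13), and the theorem. □

Some spectra, such as those of the partial relaxation methods [14], are not quadratic in the steering vector. Call a real function $\mathcal F(\Sigma,b)$ an *invariant scan* if $\mathcal F(T\Sigma,Tb)=\mathcal F(\Sigma,b)$ for all unitary $T$. For this larger class, we obtain the same threshold in a minimax form.

**Theorem 3.** *Assume $\rho=o(\sqrt M)$. Fix any other positions $t_1'<\dots<t_K'$ and any distinct test points $\tau_1,\dots,\tau_K$. There is a scenario satisfying (1), with positions $\alpha t_k'$, the same $p$, some $R'\succ0$, and eigenvalues $\lambda_k'\sim\lambda_k$, with the following property. The laws of*
$$\big[\mathcal F(\Sigma,a(\alpha\tau_j))\big]_{j=1}^K$$
*in the two scenarios are at total variation distance $o(1)$, uniformly over invariant scans.*

*Proof.* Let $A'$ and $A_\tau$ be the steering matrices of the new positions and of the test points, and let $\mathcal V$ be the range of $A_\tau$. By (3) with nodes $\tau_j$, we have $A=A_\tau L_1+O(\alpha^K)$ and $A'=A_\tau L_2+O(\alpha^K)$, where $L_1,L_2$ are fixed and invertible. The pseudo-inverse satisfies $\|A_\tau^+\|\lesssim\alpha^{1-K}$. Hence
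$$S'=(A_\tau^+A')^{-1}A_\tau^+A\,S=\big(L_2^{-1}L_1+O(\alpha)\big)S$$
satisfies (1).

The matrices $B$ and $B'=N^{-1/2}A'S'$ have the same projection $B_0$ on $\mathcal V$. Both are within $O(\alpha^K\sqrt p)=o(\sqrt{\lambda_K})$ of it, so $\lambda_k'\sim\lambda_k$.

The scan values are unchanged when $\Sigma$ is multiplied by a unitary matrix fixing $\mathcal V$ pointwise. We may thus replace $B$ by $B_0+O(B-B_0)$, with $O$ as in lemma 3, and likewise for $B'$. Since $N\|B-B_0\|_F^2$ and $N\|B'-B_0\|_F^2$ are $O(\rho)=o(\sqrt M)$, both laws are within $o(1)$ of the law under $B_0$. □

**Remark 2.** The resolution criterion of [1] asks that the spectrum be higher at each source than at the adjacent midpoints. Take $t_k=k$ and $t_k'=k+\frac12$, with $\frac32$ and $2$ among the test points. The two scenarios require opposite inequalities between these two points. So, if $\rho=o(\sqrt M)$, every invariant scan fails in one of them with probability at least $\frac12-o(1)$. By (9), spike MUSIC meets this criterion with probability tending to one in case (i) of theorem 1.

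The data nevertheless contain enough information to go further. Following the beamspace idea [2], let $\Phi=[a^{(j)}(x_0)/j!]_{j=0}^K$ for a deterministic pointing direction $x_0$, and define
$$\mathcal D(t)=\det\big(\Phi^H[\hat U,\ a(\alpha t)]\big).$$

**Theorem 4.** *Assume (2) and $\rho\to\infty$. There is a constant $x_*>0$, depending only on $K$, such that the following holds if $|x_0|\le x_*$. In any fixed open disc containing the $t_k$, the function $\mathcal D$ has exactly $K$ zeros $\check t_k$ with probability tending to one, and*
$$\check t_k-t_k=O_P(\rho^{-1/2}).$$

*Proof.* Choose $x_*$ so that $D_N=\det(\Phi^H[d_0,\dots,d_K])$ stays bounded away from zero. By (7), $\hat U$ has the same range as
$$\hat A=A+p^{-1/2}Z\hat V\Omega^{-1}C .$$
By (6), $\Phi^H(\hat A-A)=O_P(\alpha^K\rho^{-1/2})$. Column operations show that $\mathcal D(t)$ is a nonzero multiple, independent of $t$, of
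$$\det\Big(\Phi^H\big[\hat AL^{-1}\mathrm{diag}(1,\dots,\alpha^{1-K}),\ \ \alpha^{-K}\big(a(\alpha t)-\hat A\ell(t)\big)\big]\Big).$$
By (3), this equals $q(t)(D_N+o_P(1))+O_P(\rho^{-1/2})$, uniformly on compact subsets of $\mathbb C$. Apply Rouché's theorem on the given disc, and on circles around the $t_k$ whose radius is a large multiple of $\rho^{-1/2}$. □

**Remark 3.** The rate $\rho^{-1/2}$ is optimal for arbitrary estimators, in agreement with [3]. Move $t_1$ to $t_1+\delta$, and replace $S$ by $[\ell(t_1+\delta),\ell(t_2),\dots,\ell(t_K)]^{-1}S$. By (3), the Kullback–Leibler divergence between the two scenarios is $O(\delta^2\rho)$. They cannot be distinguished consistently when $\delta=\rho^{-1/2}$.

## 5. DISCUSSIONS

Suppose that (2) holds with $\lambda_*<\infty$. By lemma 1, $\rho$ is then of order $N^3\Delta^2$, and $\varepsilon$ is of order $N^{-5/2}\Delta^{-2}$. For $\Delta=o(1/N)$ and every fixed $K\ge2$, our results read as follows.

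| Method | Resolves with probability tending to one | Order of the angular error |
|---|---|---|
| Traditional MUSIC | never | – |
| Spike MUSIC | if and only if $\Delta\gg N^{-5/4}$ | $N^{-5/2}/\Delta$ |
| Any equivariant $P$ | not if $\Delta\ll N^{-5/4}$ | at least $N^{-5/2}/\Delta$ when $\Delta\gg N^{-5/4}$ |
| Estimator of theorem 4 | if $\Delta\gg N^{-3/2}$ | $N^{-3/2}$ |

The weights of [6] thus gain a factor $N^{1/4}$ in resolution, and no other weights gain a larger order. The rate $N^{-3/2}$, obtained in [6] for fixed angles, is out of reach of every equivariant $P$ in this regime.

As an example, take two asymptotically uncorrelated sources of equal power, with $t_{1,2}=\mp\frac12$ and $R=I$. Then $\lambda_2\sim p\alpha^2/24$, $\gamma_2=1/720$, and $\xi(t)=\frac12\Xi_{11}+2t\,\mathrm{Re}\,\Xi_{12}+2t^2\Xi_{22}$. With $\hat x_k=\alpha\hat t_k$, theorem 1 (i) gives
$$\frac{N\lambda_2\,\alpha}{30\sqrt M}\,\big(\hat x_1-x_1,\ \hat x_2-x_2\big)\Rightarrow\big(\mathrm{Re}\,\Xi_{12}-\Xi_{22},\ \mathrm{Re}\,\Xi_{12}+\Xi_{22}\big).$$
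The two errors are negatively correlated, whereas the limiting covariance in [6] is diagonal.

Identity (5) explains the threshold. The sample signal eigenvectors leak energy into the $M-K$ noise directions. The weights remove the mean of this leakage, which is of order $M/\rho$ on the scale of the cluster. They leave its fluctuation, of order $\sqrt M/\rho$, and theorem 2 shows that no equivariant correction removes it.

Our lower bounds concern orders of magnitude, and we do not claim that the constants of spike MUSIC are optimal. They do not cover methods that use the array geometry otherwise than by scanning an invariant spectrum, such as beamspace processing, spatial smoothing or polynomial rooting.
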